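\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\rank}{\mathrm{rank}}

\title{Sharp bounds on the compressibility of the\\ Hilbert and Poisson tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shi and Townsend used Zolotarev numbers to bound the ranks of the $n\times n\times n$ Hilbert tensor and of the finite difference solution of $-\nabla^2u=1$ on a cube with zero Dirichlet conditions. We determine how far these bounds can be improved. For a small relative accuracy $\epsilon=e^{-L}$ in the Frobenius norm, we find the tensor-train, Tucker, and CP ranks of both tensors up to an additive $\mathcal{O}(L\log L)$, uniformly in $n$. The Zolotarev bounds are asymptotically exact when $\log L\ll\log n\ll L$. For $n\geq\epsilon^{-1/3}$, however, all three ranks of the Poisson tensor are $(1+o(1))L^2/(3\pi^2)$. At $\epsilon=n^{-2}$ this is one third of the Zolotarev bound. When $n$ is a power of two and $\epsilon$ exceeds a fixed multiple of $n^{-2}$, we also show that the cheapest quantized tensor-train approximation of the Poisson tensor, over all orderings of the bits, has $\Theta(L^5/(\log L)^4+\log n)$ degrees of freedom.
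\end{abstract}

\section{Introduction}\label{sec:intro}
Low rank tensor formats make it possible to solve differential equations on grids that are far too large to store~\cite{DDGS,Grasedyck,KS}. What they can achieve for a tensor $\cX$ is limited by the size of the smallest representation of any $\tilde\cX$ with
\begin{equation}\label{eq:acc}
\|\cX-\tilde\cX\|_F\leq\epsilon\|\cX\|_F,\qquad \epsilon=e^{-L}.
\end{equation}
Most of the theory bounds this size from above. In this paper, we prove matching lower and upper bounds for two model tensors.

Shi and Townsend~\cite{ST} bound the tensor-train and Tucker ranks of solutions to multidimensional Sylvester equations in terms of Zolotarev numbers. Their first example is the \emph{Hilbert tensor}
\[
\cH_{ijk}=\frac{1}{i+j+k-2},\qquad 1\leq i,j,k\leq n.
\]
Their second is the finite difference solution of $-\nabla^2u=1$ on $[-1,1]^3$ with zero Dirichlet conditions and mesh width $2/n$. We call it the \emph{Poisson tensor} $\cU$. It satisfies
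\begin{equation}\label{eq:poisson}
\cU\times_1K+\cU\times_2K+\cU\times_3K=\mathbf{1},\qquad
K=\tfrac{n^2}{4}\,\mathrm{tridiag}(-1,2,-1)\in\R^{(n-1)\times(n-1)},
\end{equation}
where every entry of $\mathbf 1$ is one. As $n,L\to\infty$, the rank bounds in~\cite[sec.~4.5]{ST} are asymptotic to $LT/\pi^2$, with $T=\log n$ for $\cH$ and $T=2\log n$ for $\cU$. We show that the true ranks are governed by
\begin{equation}\label{eq:rho}
\rho_\theta(L,T)=\frac1{\pi^2}\int_0^T\max\{L-\theta t,0\}\,dt=
\begin{cases}
(LT-\theta T^2/2)/\pi^2,& T\leq L/\theta,\\
L^2/(2\theta\pi^2),& T\geq L/\theta.
\end{cases}
\end{equation}
We obtain three results, each for sufficiently small $\epsilon$:
\begin{itemize}
\item \textbf{Ranks with sharp constants:} The tensor-train, Tucker, and canonical polyadic (CP) ranks needed for~\eqref{eq:acc} are $\rho_{1/2}(L,\log n)+\mathcal O(L\log L)$ for $\cH$, and $\rho_{3/2}(L,2\log n)+\mathcal O(L\log L)$ for $\cU$ (see Theorems~\ref{thm:hilbert} and~\ref{thm:poisson}). The remainder is uniform in $n$, and it is of lower order when $\log n/\log L\to\infty$.

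\item \textbf{Limits of the Zolotarev bounds:} When $\log L\ll\log n\ll L$, both tensors asymptotically attain the bounds of~\cite{ST}, so the constant $1/\pi^2$ in those bounds cannot be lowered. In the natural regime $\epsilon=n^{-2}$, the bound for $\cU$ is too large by an asymptotic factor of exactly $3$ in rank and $9$ in tensor-train storage (see section~\ref{sec:storage}).

\item \textbf{Quantized tensor trains:} Let $n$ be a power of two and $\epsilon\geq Cn^{-2}$ for a suitable constant $C$. Then $\cU$ needs $\Theta(L^5/(\log L)^4+\log n)$ degrees of freedom as a quantized tensor train, even if the bits may be placed in any order (see Theorem~\ref{thm:qtt}). In particular, this format does not attain for $\cU$ the cost $\mathcal O(\log n\log(1/\epsilon))$ that is quoted for quantics formats in~\cite[sec.~4.5.2]{ST}.
\end{itemize}
These statements are asymptotic, and the remainders need not be small at machine precision. We do not treat the tensor of ultraspherical coefficients that is also studied in~\cite{ST}.

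Upper bounds of order $L\log n$ come from Zolotarev numbers~\cite{BT,ST} or exponential sums~\cite{BH}, and exponential sums also give mesh-independent bounds of order $L^2$~\cite{DDGS}. The closest lower bounds that we know of are for two variables. Oseledets~\cite{OseLower} treats the kernel $1/(x+y)$ by a maximal volume argument, and Widom~\cite{Widom} finds root-exponential eigenvalue asymptotics with sharp constants for fixed infinite Hankel matrices. We need estimates for weighted discrete spectra that are uniform in $n$, together with CP approximants that meet them. Our nodes have a linearly tapered density on a logarithmic scale. This idea comes from rational approximation and quadrature near singularities; see~\cite{TNW}.

For quantized tensor trains~\cite{Khoromskij}, polylogarithmic upper bounds are known for elliptic problems in polygons~\cite{KS} and for point singularities in three dimensions~\cite{MRS}. Our upper bound uses the standard argument by local polynomial approximation~\cite{GraPoly,Lindsey}, with harmonic polynomials as in the fast multipole method~\cite{GR}. The main contribution there is the lower bound for arbitrary orderings.

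\subsection{Tensor notation}
We write $\times_k$ for the $k$-mode product and $\circ$ for the outer product. The first unfolding $X_1$ of $\cX$ has rows indexed by $i$ and columns by $(j,k)$. For a matrix $M$, $\rank_\epsilon(M)$ is the least rank of a matrix within $\epsilon\|M\|_F$ of $M$ in the Frobenius norm, and $\sigma_r(M)$ is the $r$th largest singular value. Approximants may be complex.

The letter $C$ denotes an absolute constant that may change from line to line. We write $A\lesssim B$ for $A\leq CB$, and $A\asymp B$ for $A\lesssim B\lesssim A$. Throughout, $n\geq2$ and $L=\log(1/\epsilon)$ is larger than an absolute constant.

\subsection{Summary of paper}
Section~\ref{sec:formats} recalls the formats. Section~\ref{sec:tools} proves a lower bound for weighted Cauchy matrices and constructs exponential sums with the same node density. Section~\ref{sec:examples} applies both to $\cH$ and $\cU$. Section~\ref{sec:qtt} treats the quantized format.

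\section{Four tensor decompositions}\label{sec:formats}
For each format, $p_\epsilon(\cX)$ is the least number of degrees of freedom of a representation of a tensor $\tilde\cX$ that satisfies~\eqref{eq:acc}. We count degrees of freedom as in~\cite{ST}.

\subsection{Tensor-train, Tucker, and CP decompositions}\label{sec:three}
For an $n\times n\times n$ tensor, a tensor train of rank $(1,s_1,s_2,1)$ costs $n(s_1+s_1s_2+s_2)$. A Tucker decomposition of multilinear rank $(t_1,t_2,t_3)$ costs $n(t_1+t_2+t_3)+t_1t_2t_3$. A CP decomposition, which is a sum of $r$ outer products, costs $(3n+1)r$. We let $\rank^{\rm CP}_\epsilon(\cX)$ be the least $r$ for which~\eqref{eq:acc} can be met.

Each of $s_j$, $t_j$, and $r$ is at least the rank of a matricization of $\tilde\cX$. If $\cX$ is symmetric, as $\cH$ and $\cU$ are, then all of them are at least $\rank_\epsilon(X_1)$. Conversely, a sum of $r$ outer products has tensor-train and multilinear ranks at most $r$. It therefore suffices to bound $\rank_\epsilon(X_1)$ from below and $\rank_\epsilon^{\rm CP}(\cX)$ from above.

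\subsection{Quantized tensor-train decomposition}
Let $n=2^m$ and let each index $i$ run over $0,\ldots,n-1$. The bit of $i$ at \emph{level} $\ell$ is the coefficient of $2^{-\ell}$ in the binary expansion of $i/n$. List the $3m$ bits of $(i,j,k)$ in any order as $\iota_1,\ldots,\iota_{3m}$. A quantized tensor train (QTT) is a representation
\[
\tilde\cX_{ijk}=G_1(\iota_1)\cdots G_{3m}(\iota_{3m}),\qquad G_l(\iota_l)\in\mathbb{C}^{s_{l-1}\times s_l},\quad s_0=s_{3m}=1.
\]
It costs $\sum_l2s_{l-1}s_l$. The number $s_l$ is at least the rank of the unfolding at \emph{cut} $l$, whose rows are indexed by $\iota_1,\ldots,\iota_l$. In $p_\epsilon^{\rm QTT}$ we minimize over all orderings as well. The \emph{interleaved} ordering lists the three bits of level $1$, then those of level $2$, and so on.

\section{Cauchy matrices and exponential sums}\label{sec:tools}
A Zolotarev bound spends about $L/\pi^2$ terms on each unit of the logarithm of the spectrum. In the Frobenius norm, parts of the spectrum that carry little mass need fewer terms. We describe this with a variable density.

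\begin{definition}
An affine function $D$ on a compact interval $I$ is an \emph{admissible density} if $|I|\leq3L$, $|D'|\leq1/6$, and $1\leq D\leq L$ on $I$.
\end{definition}

\subsection{A lower bound for weighted Cauchy matrices}
Consider a matrix with entries $M_{ij}=\phi_i\psi_j/(x_i+y_j)$, where $x_i,y_j>0$ and $\phi_i,\psi_j\geq0$. We measure its weights near the scale $e^t$ by
\[
\mu(t)=\sum_{t\leq\log x_i\leq t+L^{-2}}\phi_i^2,\qquad
\nu(t)=\sum_{t\leq\log y_j\leq t+L^{-2}}\psi_j^2 .
\]

\begin{lemma}\label{lem:lower}
Let $D$ be admissible on $I$, and suppose that $\delta>0$ satisfies
\begin{equation}\label{eq:mass}
\sqrt{\mu(t)\nu(t')}\geq\delta\exp\Bigl(\min\{t,t'\}+\tfrac{\pi^2}{2}\bigl(D(t)+D(t')\bigr)\Bigr),\qquad t,t'\in I.
\end{equation}
Then $\|M-\tilde M\|_F\gtrsim\delta L^{-2}$ for every $\tilde M$ of rank less than $r=\lfloor(1-1/L)\int_ID\rfloor$.
\end{lemma}

\begin{proof}
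Choose $t_1<\cdots<t_{r+1}$ in $I$ with $\int_{t_k}^{t_{k+1}}D=1+1/L$, and put $J_k=[t_k,t_k+L^{-2}]$ for $k\leq r$. Since $D\leq L$, these intervals are disjoint, and the integral of $D$ over each gap between them is at least $1$. Also, $r\leq3L^2$.

We first reduce to $r\times r$ matrices. For each $k$, choose a row $i_k$ with $\log x_{i_k}\in J_k$ at random, taking row $i$ with probability $\phi_i^2/\mu(t_k)$. Independently, choose columns $j_l$ in the same way. Then
\[
\|M-\tilde M\|_F^2\geq\mathbb{E}\sum_{k,l=1}^r\frac{\mu(t_k)\nu(t_l)}{\phi_{i_k}^2\psi_{j_l}^2}\,\bigl|(M-\tilde M)_{i_kj_l}\bigr|^2 .
\]
Fix an outcome and write $\xi_k=x_{i_k}$, $\eta_l=y_{j_l}$. The sum is the squared distance from a matrix of rank less than $r$ to the matrix
\[
S_{kl}=\frac{\sqrt{\mu(t_k)\nu(t_l)}}{\xi_k+\eta_l}.
\]
It is therefore at least $\|S^{-1}\|_2^{-2}$, and it suffices to show that every entry of $S^{-1}$ is $\mathcal O(1/\delta)$.

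Cauchy's formula for the inverse gives
\begin{equation}\label{eq:inverse}
|(S^{-1})_{lk}|=\frac{A_kB_l}{(\xi_k+\eta_l)\sqrt{\mu(t_k)\nu(t_l)}},\qquad
A_k=\frac{\prod_j(\xi_k+\eta_j)}{\prod_{j\neq k}|\xi_k-\xi_j|},
\end{equation}
where $B_l$ is defined like $A_l$ with $\xi$ and $\eta$ exchanged. Since $\eta_j\leq e^{1/L^2}\xi_j$ and $r\leq 3L^2$,
\[
A_k\leq2e^3\xi_k\exp\sum_{j\neq k}g(\log\xi_j-\log\xi_k),\qquad g(t)=\log\coth(|t|/2).
\]
The function $g$ is positive and decreases with $|t|$. Hence the $j$th summand is at most the integral of $g(t-\log\xi_k)D(t)$ over the gap next to $J_j$ on the side facing $J_k$. Different $j$ use different gaps. From $g(t)=2\sum_{q\text{ odd}}e^{-q|t|}/q$ we get $\int_\R g=\pi^2/2$ and $\int_\R|t|g(t)\,dt<\infty$. As $|D'|\leq 1/6$, the sum is at most $\frac{\pi^2}2D(t_k)+C$.

Thus $A_k\lesssim\xi_ke^{\pi^2D(t_k)/2}$, and likewise $B_l\lesssim\eta_le^{\pi^2D(t_l)/2}$. Finally, $\xi_k\eta_l/(\xi_k+\eta_l)\lesssim e^{\min\{t_k,t_l\}}$, so~\eqref{eq:mass} and~\eqref{eq:inverse} give $|(S^{-1})_{lk}|\lesssim1/\delta$.
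\end{proof}

\subsection{Exponential sums with a prescribed density}
An exponential sum $Q(s)=\sum_{k=1}^rc_ke^{-\tau_ks}$ gives a tensor $Q(x_i+x_j+x_l)$ of CP rank at most $r$. The next lemma approximates $1/s$ by such a sum, with the same exchange rate $\pi^2$ between density and accuracy as in Lemma~\ref{lem:lower}.

\begin{lemma}\label{lem:upper}
Let $D$ be admissible on $I$, with $|I|\geq3$. Put $\omega=e^{-\pi^2D}$ on $I$ and $\omega=1$ on $\R\setminus I$. There is an exponential sum $Q$ with the following properties.
\begin{enumerate}
\item[(a)] For $s>0$ and $j\in\{1,2\}$, the error $E(s)=1/s-Q(s)$ satisfies
\[
|E^{(j-1)}(s)|\lesssim\int_\R\omega(t)F_j(t)\,dt,\qquad F_j(t)=\exp\Bigl(-jt-\frac{se^{-t}}{20L}\Bigr).
\]
\item[(b)] For $0<s_-<s_+$, there is an exponential sum $\tilde Q$ with $|Q(s)-\tilde Q(s)|\leq\epsilon/s$ on $[s_-,s_+]$ whose number of terms is at most $\int_{I\cap[\log s_-,\log s_+]}D+CL\log L$.
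\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Phi$ be a polynomial with $\Phi'=D$. Choose $t_-<t_+$ in $I$, within distance $1$ of the two endpoints, at which $\Phi\in\Z+\frac12$. Let $t_k$ be the points of $(t_-,t_+)$ at which $\Phi\in\Z$, and set
\[
Q(s)=\sum_k\frac{\tau_k}{D(t_k)}e^{-\tau_ks},\qquad\tau_k=e^{-t_k}.
\]

(a) The entire function $f(t)=\exp(-jt-se^{-t})$ has $\int_\R f=s^{-j}$. So $|E^{(j-1)}(s)|=|\int_\R f-\sum_kf(t_k)/D(t_k)|$. Let $\Gamma$ be the boundary of the rectangle of points $t+iy$ with $t_-\leq t\leq t_+$ and $|y|\leq\pi/2-1/L$. Since
\[
\Phi(t+iy)=\Phi(t)-D'y^2/2+iyD(t),
\]
the only poles of $\cot(\pi\Phi)$ in the rectangle are the $t_k$. The residue theorem gives
\[
\sum_k\frac{f(t_k)}{D(t_k)}=\frac1{2i}\oint_\Gamma f\cot(\pi\Phi).
\]
For $\pm y>0$, we have $\frac1{2i}\cot(\pi\Phi)=\mp\bigl(\frac12+\frac q{1-q}\bigr)$, where $q=e^{\pm2\pi i\Phi}$ and $|q|=e^{-2\pi|y|D(t)}$. By Cauchy's theorem, the terms $\mp\frac12$ together contribute $\int_{t_-}^{t_+}f$. Hence
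\[
|E^{(j-1)}(s)|\leq\int_{\R\setminus[t_-,t_+]}f+\oint_\Gamma\frac{|f||q|}{|1-q|}\,|dz|.
\]
On the horizontal sides, $|q|\leq1/2$ and $|q|\leq e^{2\pi}\omega(t)$. On the vertical sides, $|D'y^2/2|\leq\pi^2/48<1/4$, so $\mathrm{Re}\,q\leq0$ and $|q/(1-q)|\leq1$. For all real $t,t'$ with $|t-t'|\leq2$ and $|y|\leq\pi/2-1/L$,
\[
|f(t+iy)|\leq\exp\bigl(-jt-se^{-t}/(2L)\bigr)\lesssim F_j(t').
\]
The horizontal sides therefore contribute $\mathcal O(\int_I\omega F_j)$. The vertical sides and the omitted parts of the real line contribute $\mathcal O(\int_{\R\setminus I}F_j)$.

(b) The sum $Q$ has at most $3L^2+1$ terms. A term with $\tau_k>4L/s_-$ is at most $\epsilon^2/s$ for $s\geq s_-$, and we drop it. For a term with $\tau_k<1/s_+$, we replace $e^{-\tau_ks}$ by its Lagrange interpolant in the variable $\tau$ at $\lceil L\rceil$ fixed nodes in $[0,1/s_+]$. For $s\leq s_+$ this changes the term by at most $1/(s\lceil L\rceil!)\leq\epsilon^2/s$. All terms of this kind then combine into $\lceil L\rceil$ exponentials.

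The remaining nodes satisfy $\log s_--\log(4L)\leq t_k\leq\log s_+$. An interval $J$ contains at most $1+\int_{I\cap J}D$ nodes, which gives the count.
\end{proof}

We will use part (a) together with the identity
\begin{equation}\label{eq:gamma}
\int_\R e^{\theta t}F_j(t)\,dt=\Gamma(j-\theta)\,(20L/s)^{j-\theta},\qquad\theta<j.
\end{equation}

\section{Worked examples}\label{sec:examples}
For $\theta\in\{\frac12,\frac32\}$, both partial derivatives of $\rho_\theta(L,T)$ are $\mathcal O(L)$. Changing $L$ or $T$ by $\mathcal O(\log L)$ therefore changes $\rho_\theta$ by $\mathcal O(L\log L)$. It follows that we may lose a fixed power of $L$ in the accuracy: it is enough to prove the upper bounds with relative error $L^C\epsilon$ and the lower bounds with relative error $L^{-C}\epsilon$, and then to shift $L$. If the interval $I$ in one of the lower bounds below is empty, then $\rho_\theta=\mathcal O(L\log L)$ and there is nothing to prove.

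\subsection{The 3D Hilbert tensor}

\begin{theorem}\label{thm:hilbert}
For sufficiently small $\epsilon$, and uniformly in $n\geq2$, both $\rank_\epsilon(H_1)$ and $\rank_\epsilon^{\rm CP}(\cH)$ equal
\[
\rho_{1/2}(L,\log n)+\mathcal O(L\log L).
\]
For $n\geq\epsilon^{-2}$, the main term is $L^2/\pi^2$.
\end{theorem}

\begin{proof}
At most $l^2$ triples satisfy $i+j+k-2=l$, and every entry of $\cH$ exceeds $1/(3n)$. So $n/9\leq\|\cH\|_F^2\leq3n$. We use the density $D(t)=(L+t/2)/\pi^2$.

\emph{Lower bound.} The matrix $M=n^{-1/2}H_1$ has the form required in Lemma~\ref{lem:lower}, with
\[
x_i=\frac{i-1/2}{n},\qquad y_{jk}=\frac{j+k-3/2}{n},\qquad\phi_i=n^{-1/2},\qquad\psi_{jk}=n^{-1}.
\]
Take $I=[\max\{3\log L-\log n,\,20-2L\},\,-1]$. For $t\in I$, the interval $[e^t,e^{t+L^{-2}}]$ lies in $(0,1)$ and has length at least $e^tL^{-2}\geq L/n$. Each value $y_{jk}$ in it occurs at least $ne^t$ times. Hence $\mu(t)\gtrsim e^tL^{-2}$ and $\nu(t)\gtrsim e^{2t}L^{-2}$. Since
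\[
t/2+t'\geq\min\{t,t'\}+(t+t')/4,
\]
condition~\eqref{eq:mass} holds with $\delta\asymp\epsilon L^{-2}$. Also, $\int_ID=\rho_{1/2}(L,\log n)-\mathcal O(L\log L)$. So every matrix of rank below $\rho_{1/2}(L,\log n)-CL\log L$ has relative error $\gtrsim\epsilon L^{-4}$.

\emph{Upper bound.} The entries of $n\cH$ are $1/s$ with $s=(i+j+k-2)/n\in[1/n,3]$. Apply Lemma~\ref{lem:upper} with $I=[20-2L,L]$ and $[s_-,s_+]=[1/n,3]$. Then $\tilde Q$ has at most $\rho_{1/2}(L,\log n)+CL\log L$ terms. We have $\omega(t)\lesssim\min\{1,\epsilon e^{-t/2}\}$ for $t\leq L$, and $\int_L^\infty F_1\leq\epsilon$. By~\eqref{eq:gamma},
\[
|1/s-\tilde Q(s)|\lesssim L^{3/2}s^{-1}\min\{1,\epsilon s^{-1/2}\},\qquad1/n\leq s\leq3.
\]
The squared Frobenius error in approximating $n\cH$ is thus at most
\[
CL^3\sum_{l=1}^{3n}l^2\,\frac{n^2}{l^2}\min\Bigl\{1,\frac{\epsilon^2n}l\Bigr\}
\leq CL^3n^3\int_0^3\min\Bigl\{1,\frac{\epsilon^2}s\Bigr\}ds\lesssim L^4\epsilon^2n^3 .
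\]
This is a relative error of $\mathcal O(L^2\epsilon)$.
\end{proof}

\subsection{The Poisson tensor}
For $1\leq a\leq n-1$, the matrix $K$ in~\eqref{eq:poisson} has the unit eigenvector $q_a(i)=\sqrt{2/n}\sin(\pi ai/n)$ with eigenvalue $\lambda_a=n^2\sin^2(\pi a/(2n))$. In this basis,
\begin{equation}\label{eq:eig}
\cU=n^{3/2}\sum_{a,b,c}\hat\cU_{abc}\,q_a\circ q_b\circ q_c,\qquad
\hat\cU_{abc}=\frac{w_aw_bw_c}{\lambda_a+\lambda_b+\lambda_c},
\end{equation}
where $w_a=(\sqrt2/n)\cot(\pi a/(2n))$ for odd $a$ and $w_a=0$ for even $a$. Elementary estimates give
\begin{equation}\label{eq:elem}
a^2\leq\lambda_a\leq\frac{\pi^2a^2}4,\qquad0\leq w_a\leq\frac1a,\qquad w_a\geq\frac1{\sqrt2\,a}\quad\text{for odd }a\leq\frac n2 .
\end{equation}
In particular, $\|\hat\cU\|_F\asymp1$.

\begin{theorem}\label{thm:poisson}
For sufficiently small $\epsilon$, and uniformly in $n\geq2$, both $\rank_\epsilon(U_1)$ and $\rank_\epsilon^{\rm CP}(\cU)$ equal
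\[
\rho_{3/2}(L,2\log n)+\mathcal O(L\log L).
\]
For $n\geq\epsilon^{-1/3}$, the main term is $L^2/(3\pi^2)$.
\end{theorem}

The upper bound needs one more idea than for $\cH$. At high frequencies, most of the mass of $\hat\cU$ sits where only one index is large. Our exponential sum is not required to be accurate enough there. Instead, we remove that part of its error with four additional outer products.

\begin{proof}
Ranks and Frobenius norms are invariant under the orthogonal change of basis in~\eqref{eq:eig}, so we work with $\hat\cU$. We use the density $D(t)=(L-3t/2)/\pi^2$.

\emph{Lower bound.} The first unfolding of $\hat\cU$ contains the submatrix
\begin{equation}\label{eq:slice}
M_{ac}=\hat\cU_{a1c}=\frac{w_1w_aw_c}{x_a+x_c},\qquad x_a=\lambda_a+\lambda_1/2 .
\end{equation}
Take $I=[6\log L,\ \min\{2\log n-2,\,2L/3-7\}]$. Regard $a$ as a real variable in $[1,n]$. Then $a^2\leq x_a\leq4a^2$, and $\log x_a$ increases with derivative at most $2/a$.

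For $t\in I$, the set of $a$ with $\log x_a\in[t,t+L^{-2}]$ is therefore an interval of length at least $e^{t/2}L^{-2}/4\geq L/4$. On it, $a\asymp e^{t/2}$ and $a\leq n/2$. Summing over its odd integers with~\eqref{eq:elem} gives $\mu(t),\nu(t)\gtrsim e^{-t/2}L^{-2}$. Since
\[
-(t+t')/4\geq\min\{t,t'\}-3(t+t')/4,
\]
condition~\eqref{eq:mass} holds with $\delta\asymp\epsilon L^{-2}$. By Lemma~\ref{lem:lower}, every matrix of rank below $\rho_{3/2}(L,2\log n)-CL\log L$ is at distance $\gtrsim\epsilon L^{-4}$ from $M$.

\emph{Upper bound.} Apply Lemma~\ref{lem:upper} with $I=[-3\log L,\,2L/3-7]$ and $[s_-,s_+]=[1,3n^2]$. Then $\tilde Q$ has at most $\rho_{3/2}(L,2\log n)+CL\log L$ terms. For $t\geq-3\log L$ we have $\omega(t)\lesssim\epsilon e^{3t/2}$. For $s\geq1$, the rest of the line contributes
\[
\int_{-\infty}^{-3\log L}F_2=\int_{L^3}^\infty\tau e^{-s\tau/(20L)}d\tau\leq e^{-L^2/40}(40L/s)^2\leq\epsilon s^{-1/2}.
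\]
By~\eqref{eq:gamma}, $|E'(s)|\lesssim\epsilon\sqrt{L/s}$ for $s\geq1$. Thus $G(x)=E(3\lambda_1+x)-E(3\lambda_1)$ satisfies
\begin{equation}\label{eq:holder}
G(0)=0,\qquad|G(x)-G(y)|\lesssim\epsilon\sqrt{L|x-y|},\qquad x,y\geq0.
\end{equation}
Write $\lambda_a'=\lambda_a-\lambda_1$. Define
\[
\cY_{abc}=w_aw_bw_c\bigl(\tilde Q(\lambda_a+\lambda_b+\lambda_c)+E(3\lambda_1)+G(\lambda_a')+G(\lambda_b')+G(\lambda_c')\bigr)
\]
when $a,b,c\leq1/\epsilon$, and $\cY_{abc}=0$ otherwise. The CP rank of $\cY$ is at most four more than the number of terms of $\tilde Q$.

By~\eqref{eq:elem}, the entries of $\hat\cU$ with an index above $1/\epsilon$ have Frobenius norm $\mathcal O(\epsilon)$. Using $\tilde Q$ in place of $Q$ costs at most $\epsilon\|\hat\cU\|_F$. The remaining error has entries $w_aw_bw_cR_{abc}$, where
\[
R_{abc}=G(\lambda_a'+\lambda_b'+\lambda_c')-G(\lambda_a')-G(\lambda_b')-G(\lambda_c').
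\]
By symmetry we may take $a\geq b\geq c$. Applying~\eqref{eq:holder} to the first two terms together, and to each of the others, gives $|R_{abc}|\lesssim\epsilon\sqrt L\,b$. The squared error is therefore at most
\[
C\epsilon^2L\sum_{1/\epsilon\geq a\geq b\geq c\geq1}\frac{b^2}{a^2b^2c^2}\lesssim\epsilon^2L\sum_{a\leq1/\epsilon}\frac1a\lesssim\epsilon^2L^2.\qedhere
\]
\end{proof}

\subsection{Storage costs and the Zolotarev bounds}\label{sec:storage}
From~\eqref{eq:rho}, $\rho_\theta(L,T)\geq L\min\{T,L/\theta\}/(2\pi^2)$. The two theorems and section~\ref{sec:three} therefore give the following.

\begin{corollary}
Let $\cX$ be $\cH$ or $\cU$, and let $\rho$ be the main term in Theorem~\ref{thm:hilbert} or~\ref{thm:poisson}, respectively. If $\epsilon\to0$ and $\log n/\log L\to\infty$, then
\[
p_\epsilon^{\rm TT}(\cX)\sim n\rho^2,\qquad p_\epsilon^{\rm Tucker}(\cX)\sim3n\rho+\rho^3,\qquad p_\epsilon^{\rm CP}(\cX)\sim3n\rho .
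\]
\end{corollary}

If also $\log n=o(L)$, then $\rho\sim LT/\pi^2$. In that regime, the bounds for spectra in intervals in~\cite[secs.~4.2 and~4.3]{ST} are attained asymptotically, in all ranks at once.

If instead $n\geq\epsilon^{-1/3}$, then
\[
p_\epsilon^{\rm TT}(\cU)\sim\frac{nL^4}{9\pi^4},\qquad p_\epsilon^{\rm CP}(\cU)\sim\frac{nL^2}{\pi^2}.
\]
At $\epsilon=n^{-2}$, the tensor-train bound of~\cite{ST} is asymptotic to $nL^4/\pi^4$, which is nine times the true cost.

\section{The compressibility of the Poisson tensor in the QTT format}\label{sec:qtt}
Let $n=2^m$. We extend $\cU$ by its zero boundary values at index $0$, so that it has size $n\times n\times n$.

\begin{theorem}\label{thm:qtt}
There is an absolute constant $C_0\geq1$ such that, for $n=2^m$ and all sufficiently small $\epsilon$ with $\epsilon\geq C_0n^{-2}$,
\[
p_\epsilon^{\rm QTT}(\cU)\asymp\frac{L^5}{(\log L)^4}+\log n .
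\]
The lower bound holds for every ordering of the bits. The interleaved ordering attains the upper bound.
\end{theorem}

We first pass to the continuous solution, and then prove the two bounds in turn.

\subsection{The continuous solution}
Let $v$ solve $-\nabla^2v=1$ on $[0,1]^3$ with zero Dirichlet conditions. Extend it to be odd and $2$-periodic in each variable. Then
\begin{equation}\label{eq:reflect}
-\nabla^2v=\chi(x_1)\chi(x_2)\chi(x_3)\quad\text{on }\R^3,\qquad\chi(x)=\mathrm{sign}(\sin\pi x).
\end{equation}
Since its Laplacian is bounded, $v$ is Lipschitz. Put $\cV_{ijk}=4v(i/n,j/n,k/n)$.

\begin{lemma}\label{lem:disc}
$\|\cU-\cV\|_F\lesssim n^{-2}\|\cU\|_F$.
\end{lemma}

\begin{proof}
Expand $4v$ in products of the functions $\sqrt2\sin(\pi ax)$. For odd $a,b,c$, its coefficient $\hat v_{abc}$ is given by the formula for $\hat\cU_{abc}$, with $2\sqrt2/(\pi a)$ in place of $w_a$ and $\pi^2a^2/4$ in place of $\lambda_a$. The other coefficients vanish. For $a<n$, these replacements change $w_a$ by $\mathcal O(a/n^2)$ and $\lambda_a$ by $\mathcal O(a^4/n^2)$. Hence $|\hat\cU_{abc}-\hat v_{abc}|\lesssim n^{-2}/(abc)$ for $a,b,c<n$.

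On the grid, a frequency $a'$ aliases to $a$, up to sign, when $a'\equiv\pm a\pmod{2n}$. If $\max\{a',b',c'\}>n$, then
\[
|\hat v_{a'b'c'}|\lesssim n^{-2}\zeta(a')\zeta(b')\zeta(c'),\qquad\zeta(a')=\frac{\min\{1,n/a'\}^{2/3}}{a'}.
\]
The sum of $\zeta(a')$ over positive $a'\equiv\pm a\pmod{2n}$ is $\mathcal O(1/a)$. So aliasing also changes each coefficient by $\mathcal O(n^{-2}/(abc))$. Now sum the squares and use $\|\hat\cU\|_F\asymp1$.
\end{proof}

We choose $C_0$ so that $\epsilon\geq C_0n^{-2}$ implies $\|\cU-\cV\|_F\leq\frac\epsilon2\|\cU\|_F$. Recall that $\|\cU\|_F\asymp n^{3/2}$.

We also need the interior estimates for harmonic functions~\cite[Thm.~2.10]{GT}. If $g$ is harmonic with $|g|\leq1$ on the ball of radius $R$ about $x\in\R^3$, then
\begin{equation}\label{eq:harm}
|\partial^\gamma g(x)|\leq(3|\gamma|/R)^{|\gamma|}.
\end{equation}
Consequently, the Taylor polynomial of $g$ at $x$ of degree less than $q$ has error at most $(C|y-x|/R)^q$ at points $y$ with $|y-x|\leq R/2$.

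\subsection{The upper bound}
Use the interleaved ordering, consider the cut after level $\ell$, and put $\delta=2^{-\ell}$. The rows of this unfolding of $\cV/4$ are samples of the functions $\xi\mapsto v(y+\delta\xi)$ on $[0,1)^3$, one for each $y\in\delta\Z^3\cap[0,1)^3$.

Let $R=\lceil\sqrt L\rceil$ and $q=\lceil5L/\log L\rceil$. Given $y$, let $J$ be the set of $j$ with $\mathrm{dist}(y_j,\Z)<R\delta$. If $J\neq\emptyset$, let $v_J$ be the periodic, mean-zero solution of $-\nabla^2v_J=\prod_{j\in J}\chi(x_j)$, which depends only on the variables in $J$. If $J=\emptyset$, let $v_J(x)=-(x_1-y_1)^2/2$.

The function $\xi\mapsto v_J(y+\delta\xi)$ is determined by $J$ and $(y_j)_{j\in J}$, so there are at most $(2R+1)^3$ such functions. By~\eqref{eq:reflect}, $v-v_J$ is harmonic on the ball of radius $R\delta$ about $y$, and it is bounded there by an absolute constant. On $y+\delta[0,1)^3$ it is thus within $C(C/R)^q\leq\epsilon^2$ of a harmonic polynomial of degree less than $q$. These polynomials form a space of dimension $q^2$.

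The unfolding is therefore within $\epsilon^2$, entrywise, of a matrix of rank at most
\[
q^2+(2R+1)^3\lesssim(L/\log L)^2.
\]
Moving a cut past one bit at most doubles the rank, so a bound of the same order holds at every cut.

Let $m'=\min\{m,\lceil2L\rceil\}$. Ignoring all bits beyond level $m'$ changes each entry of $\cV$ by $\mathcal O(2^{-2L})=o(\epsilon)$, and these bits then need only cores of rank one. For the other $3m'$ bits we use~\cite[Thm.~2.2]{OseTT}: if the $l$th unfolding is within $e_l$ of a matrix of rank $s_l$ for each $l$, then some tensor train with ranks $s_l$ has Frobenius error at most $(\sum_le_l^2)^{1/2}$. The relative error here is $\mathcal O(\sqrt L\epsilon^2)$. The total cost is $\mathcal O(L(L/\log L)^4+m)$, which proves the upper bound in Theorem~\ref{thm:qtt}.

\subsection{Submatrices of large rank near a corner}
The lower bound comes from the singularity of $v$ at the origin. Differentiating~\eqref{eq:reflect} once in each variable gives a point mass of weight $8$ there. So, on $(-1,1)^3$,
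\begin{equation}\label{eq:newton}
\partial_1\partial_2\partial_3v(x)=\frac{2}{\pi|x|}+g(x),\qquad g\text{ harmonic}.
\end{equation}

Let $p$ be a large integer and $r=\lceil p^2/2\rceil$. For $0\leq i,k<p$ and $2p\leq j,l<3p$, define the multi-indices
\[
\alpha(i,j)=(2i+1,\ j-2i+1,\ 0),\qquad\beta(k,l)=(0,\ l-2k,\ 2k+1).
\]
Their sum is $(1,1,1)+\gamma$, where $\gamma=(2i,\ j+l-2i-2k,\ 2k)$ and $4p\leq|\gamma|=j+l<6p$.

\begin{lemma}\label{lem:jets}
There is an absolute constant $B_0\geq4$ with the following property. For each large $p$ there is a point $z\in\{1,\ldots,7p^3\}^3$ such that, for $0<h\leq p^{-B_0}$, the $p^2\times p^2$ matrix
\[
W_{\alpha\beta}=h^{|\alpha|+|\beta|}\,(\partial^{\alpha+\beta}v)(hz)
\]
satisfies $\sigma_r(W)\geq h^2p^{-Cp}$.
\end{lemma}

\begin{proof}
By induction, $\partial^\gamma|x|^{-1}=P_\gamma(x)|x|^{-2|\gamma|-1}$, where $P_\gamma$ is a polynomial of degree $|\gamma|$ with integer coefficients. Let $P(x)$ be the matrix with entry $P_\gamma(x)$ in row $(i,j)$ and column $(k,l)$. Near $(0,1,0)$,
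\[
|x|^{-1}=\sum_{s\geq0}\Bigl(-\frac14\Bigr)^s\binom{2s}s(x_1^2+x_3^2)^sx_2^{-2s-1}.
\]
Differentiating this series gives
\[
P_\gamma(0,1,0)=\frac{(-1)^{i+j}(2i)!}{4^i\,i!}\cdot\frac{(-1)^{k+l}(2k)!}{4^k\,k!}\cdot\frac{(j+l)!}{(i+k)!}.
\]
Up to nonzero row and column factors, $P(0,1,0)$ is the Kronecker product of the matrices $[(j+l)!]$ and $[1/(i+k)!]$. The first is a Gram matrix of distinct monomials for the weight $e^{-t}$ on $(0,\infty)$, so it is nonsingular. In the second, multiply row $i$ by $(i+p-1)!$. Column $k$ becomes a monic polynomial in $i$ of degree $p-1-k$, so this matrix is nonsingular as well.

Thus $\det P$ is a nonzero polynomial of degree at most $6p^3$. It is nonzero at some $z\in\{1,\ldots,7p^3\}^3$, and $|\det P(z)|\geq1$ because $P(z)$ is an integer matrix. By~\eqref{eq:harm}, the entries of $P(z)$ have modulus at most $p^{Cp}$. The singular values of $P(z)$ satisfy $1\leq\sigma_1^{r-1}\sigma_r^{p^2-r+1}$, and hence $\sigma_r\geq1/\sigma_1\geq p^{-Cp}$.

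By~\eqref{eq:newton},
\[
W_{\alpha\beta}=\frac{2h^2}{\pi}\,|z|^{-2j-2l-1}P_\gamma(z)+h^{|\gamma|+3}(\partial^\gamma g)(hz).
\]
The first term is a row and column scaling of $P(z)$, so its $r$th singular value is at least $h^2p^{-Cp}$. By~\eqref{eq:harm}, the second has spectral norm at most $Cp^2h^3(Cph)^{4p}$. This is less than half of the preceding bound once $B_0$ is large enough.
\end{proof}

We now replace derivatives by samples on arbitrary sets of dyadic points. Put $N=8p$ and $\kappa=\lceil\log_2N\rceil$.

\begin{lemma}\label{lem:samples}
There are absolute constants $B$ and $C_1$ with the following property. Let $p$ be large, and let $\ell$ be an integer with $3B\log_2p\leq\ell\leq p\log_2p$. Then there is a point $y\in2^{-\ell}\Z^3\cap(0,\frac12)^3$ such that, for any $N$-element sets $S_1,\ldots,S_4\subset2^{-3\kappa}\Z\cap[0,1)$, the $N^2\times N^2$ matrix
\[
M_{(\xi_1,\xi_2),(\xi_3,\xi_4)}=v\bigl(y+2^{-\ell}(\xi_1,\ \xi_2+\xi_3,\ \xi_4)\bigr),\qquad\xi_j\in S_j,
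\]
satisfies $\sigma_r(M)\geq p^{-C_1p}$.
\end{lemma}

\begin{proof}
Let $B\geq B_0$, and let $\Lambda$ be the power of two in $[p^B,2p^B)$. Put $h=2^{-\ell}\Lambda$ and $y=hz$, with $z$ from Lemma~\ref{lem:jets}. Then $p^{-p}\leq h\leq p^{-B}$. The constants $C$ below do not depend on $B$.

Let $\Pi$ be the Taylor polynomial of $v$ at $y$ of degree less than $N$, and define $M_\Pi$ like $M$ with $\Pi$ in place of $v$. The ball of radius $h$ about $y$ lies in the unit cube, where $v+x_1^2/2$ is harmonic. So $\|M-M_\Pi\|_2\leq C^p\Lambda^{-8p}$.

The entries of $M_\Pi$ are values of a polynomial of degree less than $N$ in each $\xi_j$. Lagrange interpolation on $S_1\times\cdots\times S_4$ therefore recovers its derivatives at $0$ exactly. Since $|\alpha|+|\beta|\leq7p<N$, its derivative of orders $(\alpha_1,\alpha_2,\beta_2,\beta_3)$ at $0$ is $\Lambda^{-|\alpha|-|\beta|}W_{\alpha\beta}$.

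The points of each $S_j$ are at least $2^{-3\kappa}$ apart. Every derivative at $0$ of a Lagrange basis polynomial thus has modulus at most $N!\,2^{(3\kappa+1)N}\leq p^{Cp}$. It follows that $W=A_1M_\Pi A_2^T$ for matrices with $\|A_1\|_2\|A_2\|_2\leq p^{Cp}\Lambda^{7p}$. By Lemma~\ref{lem:jets} and $h\geq p^{-p}$,
\[
\sigma_r(M)\geq p^{-Cp}\Lambda^{-7p}-C^p\Lambda^{-8p}.
\]
For a large enough absolute constant $B$, the second term is at most half of the first.
\end{proof}

\subsection{The lower bound for an arbitrary ordering}
Let $\cY$ be a QTT with ranks $s_l$, in any ordering, such that $\|\cU-\cY\|_F\leq\epsilon\|\cU\|_F$. Its $3m$ cores cost at least $6m$, which gives the term $\log n$. It remains to find $\gtrsim L$ cores that each have $\gtrsim(L/\log L)^4$ entries.

\paragraph{An entrywise estimate.}
Put $m_0=\lfloor L/2\rfloor$, which is at most $m$ because $\epsilon\geq n^{-2}$. The mean square of the entries of $\cY-\cV$ is $\mathcal O(\epsilon^2)$. We can therefore fix all bits beyond level $m_0$ so that the same holds on the remaining $2^{3m_0}$ entries. Index these entries by $x\in2^{-m_0}\Z^3\cap[0,1)^3$. Since $v$ is Lipschitz,
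\begin{equation}\label{eq:entry}
|\cY(x)-4v(x)|\leq C\epsilon\,2^{3m_0/2}+C2^{-m_0}\leq\epsilon^{1/3}.
\end{equation}
Take $p=\lfloor c_1L/\log L\rfloor$, where the absolute constant $c_1>0$ is small enough that
\begin{equation}\label{eq:choice}
p\log_2p+3\kappa\leq m_0,\qquad N^2\epsilon^{1/3}<p^{-C_1p}.
\end{equation}

\paragraph{Cuts of large rank.}
For $\ell$ as in Lemma~\ref{lem:samples}, call the levels $\ell+1,\ldots,\ell+3\kappa$ a \emph{window}. Fix a window and a cut. A coordinate is \emph{left-rich} if at least $\kappa$ of its $3\kappa$ bits in the window lie to the left of the cut. We define \emph{right-rich} in the same way. Every coordinate has at least one of these properties.

We claim that the cut has rank at least $r$ if at least two coordinates are left-rich and at least two are right-rich. In that case we can number the coordinates so that $1$ and $2$ are left-rich and $2$ and $3$ are right-rich. This is harmless because $v$ is symmetric.

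Let $\kappa$ window bits of each of the coordinates $1$ and $2$ vary on the left of the cut. Let $\kappa$ window bits of each of the coordinates $2$ and $3$ vary on the right. Each of these four groups takes $2^\kappa\geq N$ values, and we keep $N$ of them. Set the bits of levels at most $\ell$ to those of the point $y$ in Lemma~\ref{lem:samples}, and set all other bits up to level $m_0$ to zero.

The two groups in coordinate $2$ occupy different levels, so their contributions add without carries. By~\eqref{eq:entry}, we obtain a submatrix of the unfolding of $\cY$ that is within $\epsilon^{1/3}$, entrywise, of $4M$, where $M$ is a matrix of the form in Lemma~\ref{lem:samples}. By~\eqref{eq:choice}, its spectral distance from $4M$ is less than $\sigma_r(4M)$. This proves the claim.

\paragraph{Counting large cores.}
Read the window bits of coordinate $j$ in the order in which they occur in the train. Let $a_j$ be the position of the $\kappa$th, and let $b_j$ be the position of the $(2\kappa+1)$st. Coordinate $j$ is left-rich at cut $l$ if $l\geq a_j$, and right-rich if $l<b_j$. Let $a$ and $b$ be the medians of $a_1,a_2,a_3$ and of $b_1,b_2,b_3$. The claim gives $s_l\geq r$ for $a\leq l<b$.

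Two of the three coordinates have $a_j\geq a$, and two have $b_j\leq b$, so some coordinate has both properties. Its $\kappa$ middle window bits occupy positions $l$ with $a<l<b$. The core at each of these positions has $2s_{l-1}s_l\geq2r^2$ entries.

The range of $\ell$ in Lemma~\ref{lem:samples} allows $\gtrsim(p\log p)/\kappa$ disjoint windows, and disjoint windows give different cores. The cost of $\cY$ is therefore
\[
\gtrsim(p\log p)\,r^2\asymp\frac{L^5}{(\log L)^4}.
\]
This completes the proof of Theorem~\ref{thm:qtt}.\hfill$\square$

\end{document}
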